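\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\rest}[2]{#1{\upharpoonright}_{#2}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CSb}{\overline{\Theta}}

\begin{document}

\begin{center}
{\Large \textbf{Partial Randomness of the Hausdorff Dimension\\[1mm]
of the Sequences without Compressible Substrings}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
Let $V$ be an optimal prefix-free machine, and call a string $s$
$T$-compressible if $H_V(s)<T\abs{s}$. Tadaki obtained partially random
reals by summing over these strings. We forbid them instead. Infinite
sequences with no $T$-compressible substring exist up to a threshold $T_V$.
Let $h$ be the Hausdorff dimension of the set of such sequences. We prove
that, for every $V$ and every real $T\in(0,T_V)$, computable or not, the
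compression rate of the number $h$ is exactly $T/h$. Indeed, the first $n$
bits of $h$ and the first $Tn/h$ bits of Chaitin's $\Omega_V$ determine each
other up to $O(\log n)$ bits. If $T$ is computable and the programs of $V$
are padded by a large enough constant, the first $n$ bits of $h$ have
complexity $Tn/h+O(1)$. At the threshold we prove a dichotomy: either $T_V$
is rational and the rate is still $T/h$, or $h=T_V$ and $T_V$ has lower
compression rate at least $1/2$. We also answer Tadaki's question of which
$\Omega$ numbers are values of his sum $\Theta$.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic information theory, Chaitin $\Omega$ number, partial randomness,
shift-complex sequence, Hausdorff dimension, forbidden strings
\end{quotation}

\section{Introduction}

Algorithmic information theory measures the information in a finite string
$s$ by its program-size complexity $H(s)$. The corresponding measure for a
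real $\alpha$ is its \textit{compression rate}
$\lim_n H(\rest{\alpha}{n})/n$, where $\rest{\alpha}{n}$ consists of the
first $n$ bits of $\alpha$. Chaitin's halting probability $\Omega$ has rate
$1$ \cite{C75}. Tadaki \cite{T02} reached every computable rate $T\in(0,1)$
by reweighting the halting programs. In \cite{T10} he showed that
compressible strings can take the place of programs. For an optimal machine
$V$, he considered
\[
  \Theta_V=\sum_{H_V(s)<\abs{s}}2^{-\abs{s}}
  \qquad\text{and}\qquad
  \CSb_V(T)=\sum_{H_V(s)<T\abs{s}}2^{-\abs{s}} .
\]
The first real is random, and the second has rate $T$ for computable
$T\in(0,1)$. In all these examples the real is a series, and its rate comes
from the choice of the terms.

The strings in the second series also define a classical geometric object:
the set $X_V(T)$ of infinite sequences in which none of them occurs. Its
members are called \textit{everywhere complex} or \textit{shift-complex}.
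Levin's lemma \cite{DLS08} says that such sequences exist for every $T<1$,
once a large enough constant is added to the complexity. Other proofs are in
\cite{RU06,M12}, and Khan \cite{K13} surveys the subject. Those works concern
the members of the set. We study its Hausdorff dimension $h$, which is also
its topological entropy, as a real number.

For each $V$ there is a threshold $T_V$ such that $X_V(T)$ is nonempty
exactly when $T\le T_V$. Our main result is that, for every $V$ and every
real $T\in(0,T_V)$,
\begin{equation}\label{law}
  h\cdot\lim_{n\to\infty}\frac{H(\rest{h}{n})}{n}=T .
\end{equation}
Moreover, $h$ is a representation of $\Omega$: its first $n$ bits carry the
first $Tn/h$ bits of $\Omega_V$ and nothing else, up to $O(\log n)$ bits. As
in Tadaki's fixed point theorem on partial randomness \cite{T10}, the value
of a real dictates its own compression rate. That theorem assumes that a
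certain series has a computable value, whereas \eqref{law} needs no
computability assumption.

Our second result concerns $T_V$, the best rate in Levin's lemma for the
machine $V$. It is either rational or has lower compression rate at least
$1/2$. In the rational case \eqref{law} holds at $T=T_V$ too. Consequently
\eqref{law} holds for every computable $T>0$ with $X_V(T)\ne\emptyset$.

The ratio $T/h$ has a simple explanation. Making a string of length $\ell$
compressible takes a program of about $T\ell$ bits. Forbidding that string
should move the dimension by about $2^{-h\ell}$. For a single string and a
fixed irreducible shift of finite type, the latter estimate is a theorem of
Lind \cite{L89}. Here infinitely many strings are forbidden, and for a
general machine no irreducibility is available. Pavlov \cite{P19} and Bui and
Rosenfeld \cite{BR24} treat infinite forbidden sets that satisfy explicit
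smallness conditions. We use \cite{BR24} for padded machines, but to reach
the threshold of an arbitrary machine we must work without such conditions.

Two other earlier results are related. Simpson \cite{S15} identified the
entropy of a subshift with the greatest complexity rate of its
\textit{points}, and Hertling and Spandl \cite{HS08} constructed subshifts
with decidable language and noncomputable entropy. We know of no earlier
result on the complexity of the digits of $h$ or of $T_V$.

Section~\ref{prelim} fixes notation, and Section~\ref{results} states the
results on $h$ and $T_V$. Section~\ref{counting} contains the counting
arguments. We prove \eqref{law} in Section~\ref{rate}, remove the logarithmic
error for padded machines in Section~\ref{sharp}, and treat the threshold in
Section~\ref{threshold}. Section~\ref{range} answers the question left open
in \cite{T10}.

\section{Preliminaries}\label{prelim}

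Strings and sequences are binary, sequences are one-sided infinite, and
$\log$ has base two. A \textit{factor} is a contiguous substring. For
$\alpha\in[0,1)$, the string $\rest{\alpha}{n}$ of length $n$ is defined by
$0.(\rest{\alpha}{n})\le\alpha<0.(\rest{\alpha}{n})+2^{-n}$. Implicit
constants may depend on the machine and on $T$.

\subsection{Algorithmic Information Theory}

For a prefix-free machine $V$, let $H_V(s)$ be the least length of a program
$p$ with $V(p)=s$. The machine is \textit{optimal} if $H_V\le H_C+O(1)$ for
every prefix-free machine $C$. We fix an optimal machine $U$ and put $H=H_U$.
For optimal $V$, the number $\Omega_V=\sum_{p\in\Dom V}2^{-\abs{p}}$ is
irrational and lies in $(0,1)$.

We use the following standard facts; see \cite{DH10}. Conditional complexity
satisfies $H(s,t)=H(s)+H(t\mid s)+O(\log n)$ for strings of length at most
$n$. By the Kraft--Chaitin theorem, an r.e.\ list of requests $(n_i,s_i)$
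with $\sum_i2^{-n_i}\le1$ is realized by a prefix-free machine that has one
program of length $n_i$ for $s_i$ per request, and no other programs. Hence,
if $W$ is r.e.\ and $\psi$ is computable, positive and summable on $W$, then
$H(s)\le-\log\psi(s)+O(1)$ on $W$.

\subsection{Partial Randomness}

Following \cite{T02,T10}, a real $\alpha$ is \textit{weakly Chaitin
$t$-random} if $H(\rest{\alpha}{n})\ge tn-O(1)$, and \textit{strictly
$t$-compressible} if $H(\rest{\alpha}{n})\le tn+O(1)$. We say
\textit{random} for weakly Chaitin $1$-random. The \textit{lower compression
rate} of $\alpha$ is $\liminf_nH(\rest{\alpha}{n})/n$. A real is
\textit{left-computable} if it is the limit of a computable nondecreasing
sequence of rationals.

\subsection{Forbidden Strings}

Let $F$ be a set of nonempty strings. A string or sequence \textit{avoids}
$F$ if it has no factor in $F$. Let $X_F$ be the set of sequences that avoid
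$F$, and let $N_F(n)$ be the number of strings of length $n$ that do. We call
$F$ \textit{unavoidable} if $X_F=\emptyset$, or equivalently if $N_F(n)=0$
for some $n$. Otherwise $F$ is \textit{avoidable}. Since $N_F$ is
submultiplicative,
\begin{equation}\label{inf}
  h(F):=\lim_{n\to\infty}\frac{\log N_F(n)}{n}
  =\inf_{n\ge1}\frac{\log N_F(n)}{n}.
\end{equation}
For avoidable $F$, this is the topological entropy of $X_F$, and also its
Hausdorff dimension in the usual metric \cite{F67,S15}. By \eqref{inf},
$h(F)$ is the infimum of $h(F')$ over the finite subsets $F'$ of $F$. Also,
the relation $h(F')<r$ between finite sets $F'$ and rationals $r$ is r.e.

We write $F^{\le n}$ and $F^{>n}$ for the sets of members of $F$ of length at
most $n$ and greater than $n$. We put
\[
  w_t(F)=\sum_{f\in F}2^{-t\abs{f}},\qquad
  D_F(L)=\max_{0\le j\le L}N_F(j)\,2^{-h(F)j},
\]
the latter for avoidable $F$. Note that $D_F(L)\ge1$.

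\begin{theorem}[{\cite[Theorem 1 and Corollary 4]{BR24}}]\label{BR}
Let $\beta>1$, and suppose that
$\beta+\sum_{f\in F}\beta^{1-\abs{f}}\le2$. Then $h(F)\ge\log\beta$. If also
$\sum_{f\in F}(\abs{f}-1)\beta^{-\abs{f}}\le1/2$, then $D_F(L)\le2$ for all
$L$.\qed
\end{theorem}

\section{Representation of $\Omega$ by a Hausdorff Dimension}\label{results}

\begin{definition}
For an optimal prefix-free machine $V$ and a real $T>0$, let
\[
  F_V(T)=\{\,s\mid H_V(s)<T\abs{s}\,\},\quad
  X_V(T)=X_{F_V(T)},\quad h_V(T)=h(F_V(T)).
\]
The threshold of $V$ is $T_V=\sup\{\,T\mid X_V(T)\neq\emptyset\,\}$.\qed
\end{definition}

In this notation $\CSb_V(T)=w_1(F_V(T))$. Kraft's inequality gives
\begin{equation}\label{kraft}
  w_T(F_V(T))\le1 .
\end{equation}
Let $a_q(T)$ be the largest fraction with denominator at most $q$ that is
strictly less than $T$. For $T<1$ it is described by $O(\log q)$ bits, and
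\begin{equation}\label{farey}
  F_V(T)^{\le q}=\{\,s\mid 1\le\abs{s}\le q\ \ \&\ \
  H_V(s)\le a_q(T)\abs{s}\,\}.
\end{equation}
So this set can be enumerated from $q$ and $a_q(T)$, even if $T$ is not
computable.

\begin{proposition}\label{basic}
We have $1/5\le T_V<1$, and $X_V(T)\ne\emptyset$ if and only if $T\le T_V$.
For such $T$ we have $T_V\le h_V(T)<1$.
\end{proposition}

\begin{proof}
If $f\in F_V(1/5)$, then
$(3/2)^{-\abs{f}}\le6^{-H_V(f)}\le2^{-H_V(f)}/3$, because $H_V(f)\ge1$. So
Theorem~\ref{BR} with $\beta=3/2$ gives $T_V\ge1/5$.

Suppose that $X_V(T)\neq\emptyset$, and put $F=F_V(T)$. A prefix of length
$jk$ of a member of $X_V(T)$ can be described block by block. For fixed $k$
this gives $Tjk\le j\log N_F(k)+O(\log j)$, and so $h(F)\ge T$. Also
$h(F)<1$, since $0^k\in F$ for large $k$.

Finally, $X_V(T_V)=\bigcap_{T<T_V}X_V(T)$ is nonempty by compactness. Hence
$T_V\le h_V(T_V)\le h_V(T)<1$ for $T\le T_V$.\qed
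\end{proof}

\begin{theorem}[main theorem]\label{main}
Let $V$ be an optimal prefix-free machine, let $T>0$, and put $h=h_V(T)$.
Suppose that $h>T$, which is the case for every $T<T_V$. Then
\[
  H(\rest{h}{n})=\frac{T}{h}\,n+O(\log n).
\]
Moreover, with $m=\lceil Tn/h\rceil$, both
$H(\rest{h}{n}\mid\rest{\Omega_V}{m})$ and
$H(\rest{\Omega_V}{m}\mid\rest{h}{n})$ are $O(\log n)$.
\end{theorem}

In the usual setting of Levin's lemma the error term is bounded.

\begin{theorem}\label{exact}
Let $T\in(0,1)$ be computable, and let $c\in\N$ be sufficiently large. Let
$h$ be the Hausdorff dimension of the set of sequences all of whose factors
$s$ satisfy $H(s)\ge T\abs{s}-c$. Then $h$ is weakly Chaitin $(T/h)$-random
and strictly $(T/h)$-compressible.
\end{theorem}

\begin{theorem}[dichotomy at the threshold]\label{dich}
For every optimal prefix-free machine $V$, exactly one of the following
holds.
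\begin{enumerate}
\item[(i)] $h_V(T_V)>T_V$, and $T_V$ is rational.
\item[(ii)] $h_V(T_V)=T_V$, and $T_V$ has lower compression rate at least
$1/2$.
\end{enumerate}
\end{theorem}

In case (ii) the threshold is not computable. So Theorem~\ref{main} applies
to every computable $T$ with $X_V(T)\ne\emptyset$. We do not know whether
case (ii) occurs for some machine, or whether $1/2$ can be replaced by $1$.

\begin{corollary}
For every optimal $V$, the reals $h_V(T)$ with $0<T<T_V$ are distinct and
algebraically independent over the field of computable reals.
\end{corollary}

\begin{proof}
Their compression rates $\tau(T)=T/h_V(T)$ increase strictly with $T$, so the
reals are distinct. Suppose that $h_i=h_V(T_i)$, with $T_1<\dots<T_k$, form a
minimal dependent set. Then $h_k$ is a simple root of a polynomial whose
coefficients are polynomials in $h_1,\dots,h_{k-1}$ with computable
coefficients. By the implicit function theorem, $\rest{h_k}{n}$ is computable
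from $n$, the strings $\rest{h_i}{n}$ with $i<k$, and $O(1)$ further bits. By
Theorem~\ref{main}, these strings are all computable from
$\lceil\tau(T_{k-1})n\rceil$ bits of $\Omega_V$ and $O(\log n)$ further bits.
Thus $\tau(T_k)\le\tau(T_{k-1})$, where we read $\tau(T_0)=0$. This is a
contradiction.\qed
\end{proof}

\section{Counting the Strings that Avoid a Sparse Set}\label{counting}

In this section $F$ is an avoidable set of nonempty strings, $h=h(F)$, and
$\lambda=2^h$. The first proof applies the cluster method of Goulden and
Jackson \cite{GJ79,NZ99} to the long forbidden strings only. Buzzi \cite{B05}
obtained a meromorphic extension of the zeta function under a different
sparseness hypothesis.

\begin{theorem}\label{mero}
Suppose that $0<T<h$ and $w_T(F)<\infty$.
\begin{enumerate}
\item[(i)] The series $\Gamma_F(z)=\sum_nN_F(n)z^n$ extends meromorphically
to a disc about $0$ of radius greater than $1/\lambda$.
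\item[(ii)] If $w_T(E)<\infty$, then $F\cup E^{>q}$ is avoidable for all
large $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $E=\emptyset$. Put $y=2^{-T}$, and choose $x<1/\lambda$ such
that $R=\sqrt{xy}>1/\lambda$. For $m\ge1$, let $P$ be the set of strings that
avoid $F^{\le m+1}$, and let $p=\sum_{s\in P}x^{\abs{s}}$. The number $p$ is
nonincreasing in $m$. It is finite for large $m$, because
$h(F^{\le m+1})\to h$. So we can fix $m$ such that
\[
  pw<1,\qquad\text{where } w=w_T\bigl((F\cup E)^{>m+1}\bigr).
\]

\textit{A matrix formula.}
Let $s\in P$ have length $m+j$. An \textit{occurrence} is an interval $[k,l]$
of positions of $s$ that spells a member of $F^{>m+1}$. We say that it
\textit{covers} the integers $i$ with $k\le i\le l-m-1$. These form a
nonempty subinterval of $[1,j-1]$. For $j\ge1$, let $c(s)=\sum_S(-1)^{\#S}$,
where $S$ ranges over the sets of occurrences that together cover $[1,j-1]$.
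In particular $c(s)=1$ if $j=1$.

The sum of $(-1)^{\#S}$ over \textit{all} sets $S$ of occurrences is $1$ if
$s$ avoids $F$, and is $0$ otherwise. Group these sets according to the
integers $0=i_0<\dots<i_k=j$ in $[0,j]$ that they leave uncovered. Each
occurrence in $S$ then lies in exactly one of the pieces
$s_t=s[i_{t-1}+1,\,i_t+m]$, and the group contributes $\prod_tc(s_t)$.

Consecutive pieces overlap in $m$ bits. Conversely, members of $P$ that are
longer than $m$ and overlap in this way glue to a member of $P$, since each
factor of length $m+1$ lies in one piece. Define a matrix indexed by
$P\cap\{0,1\}^m$ by
\[
  M(z)_{uv}=\sum_s c(s)\,z^{\abs{s}-m},
\]
where $s$ ranges over the members of $P$ longer than $m$ with prefix $u$ and
suffix $v$. We have shown that, as formal power series,
\begin{equation}\label{matrix}
  \Gamma_F(z)=\sum_{n<m}N_F(n)z^n
  +z^m\,\mathbf{1}^{\mathsf T}(I-M(z))^{-1}\mathbf{1}.
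\end{equation}

\textit{The coefficients satisfy $\abs{c(s)}\le1$.}
Consider a finite family of subintervals of an integer interval $J$, with
empty and repeated members allowed. The signed number of subfamilies that
cover $J$ is $0$ or $\pm1$ (cf.\ \cite{G88}). This is clear if $J$ is empty
or if no member contains $\min J$. Otherwise, let $J_0$ be a shortest member
containing $\min J$. The covering subfamilies that have another member
containing $\min J$ cancel in pairs, by adding or removing $J_0$. The
remaining ones all contain $J_0$, and the claim follows by induction applied
to $J\setminus J_0$.

\textit{Convergence.}
Suppose that $\abs{s}\ge m+2$ and $c(s)\ne0$. Then every position of $s$ lies
in an occurrence. Take a minimal family of occurrences with this property,
ordered from left to right. Its odd-numbered members are pairwise disjoint,
and so are its even-numbered members. One of the two subfamilies contains at
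least half of the positions. Hence $s=v_0f_1v_1\cdots f_kv_k$, with
$v_i\in P$, $f_i\in F^{>m+1}$ and $\sum_i\abs{f_i}\ge\abs{s}/2$. Since $x<y$,
\[
  R^{\abs{s}}\le x^{\sum\abs{v_i}}\,y^{\sum\abs{f_i}} .
\]
The sum of $R^{\abs{s}}$ over all strings of this form is at most
$\sum_kp^{k+1}w^k<\infty$, even if we allow $f_i\in(F\cup E)^{>m+1}$. So $M$
is holomorphic for $\abs{z}<R$. As $M(0)=0$, the determinant of $I-M(z)$ is
not identically zero, and \eqref{matrix} proves (i).

For (ii), let $F_q=F\cup E^{>q}$ with $q>m$. Formula \eqref{matrix} holds for
$F_q$, with the same $P$ and a matrix $M_q$. The coefficients of $M_q$ agree
with those of $M$ up to degree $q-m$, and the majorant above does not depend
on $q$. Thus $M_q\to M$ uniformly for $\abs{z}\le R$. Choose
$R'\in(1/\lambda,R)$ such that $\det(I-M(z))\neq0$ for $\abs{z}=R'$. For large
$q$, the extensions of $\Gamma_{F_q}$ are bounded on this circle by one
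constant $C$. If $F_q$ is unavoidable, then $\Gamma_{F_q}$ is a polynomial,
and Cauchy's estimate gives
$\lambda^q\le N_F(q)=N_{F_q}(q)\le C(R')^{-q}$. This is false for large
$q$.\qed
\end{proof}

The radius of convergence of $\Gamma_F$ is $1/\lambda$. Under the hypotheses
of Theorem~\ref{mero}, the circle of convergence therefore carries a finite,
nonzero number of poles. Subtracting their principal parts gives
\begin{equation}\label{asym}
  \lambda^{-j}N_F(j)=u_j+O(\kappa^j),\qquad u_j=\sum_ip_i(j)\,\zeta_i^{\,j}.
\end{equation}
Here $0<\kappa<1$, the sum is finite and nonempty, the $p_i$ are nonzero
polynomials, and the $\zeta_i$ are distinct numbers of modulus $1$. In
particular, $D_F(L)$ is bounded by a polynomial in $L$.

The next two lemmas need no sparseness. They measure the effect of omitting
and of adding forbidden strings.

\begin{lemma}\label{omit}
Let $F'\subset F$, $D=D_F(L)$ and
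$\varepsilon=w_h((F\setminus F')^{\le L})$. If $2LD\varepsilon\le1$, then for
all $j\le L$,
\[
  N_{F'}(j)\le2D\lambda^j
  \qquad\text{and}\qquad
  0\le N_{F'}(j)-N_F(j)\le2LD^2\varepsilon\lambda^j .
\]
\end{lemma}

\begin{proof}
Let $D'=\max_{j\le L}N_{F'}(j)\lambda^{-j}$. Consider a string that avoids
$F'$ but not $F$, and take a leftmost occurrence of a member of $F$ in it.
This writes the string as $ufv$, where $f\in F\setminus F'$, $u$ avoids $F$,
and $v$ avoids $F'$. There are at most $L$ choices of $\abs{u}$, so
$N_{F'}(j)-N_F(j)\le LDD'\varepsilon\lambda^j$. Hence $D'\le D+D'/2$, that
is, $D'\le2D$.\qed
\end{proof}

\begin{lemma}\label{add}
Let $\ell\le L$ and $M>0$. Suppose that, among the strings of length $L$ that
avoid $F$, at most $\lambda^L/4$ have fewer than $M$ distinct factors of
length $\ell$. Then there is $G\subset\{0,1\}^\ell$ such that
\[
  \#G\le K:=\Bigl\lceil\frac{N_F(\ell)}{M}\ln(4D_F(L))\Bigr\rceil
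  \qquad\text{and}\qquad N_{F\cup G}(L)\le\lambda^L/2 .
\]
\end{lemma}

\begin{proof}
Form $G$ by $K$ independent uniform draws from the strings of length $\ell$
that avoid $F$. A string that avoids $F$ and has at least $M$ distinct
factors of length $\ell$ avoids $G$ with probability at most
$e^{-KM/N_F(\ell)}\le1/(4D_F(L))$. So the expectation of $N_{F\cup G}(L)$ is
at most $\lambda^L/4+\lambda^L/4$.\qed
\end{proof}

\begin{lemma}\label{poor}
For positive integers $j,\ell,M$, at most $2^{\ell(M+1)}M^{j/\ell}$ strings
of length $j$ have at most $M$ distinct factors of length $\ell$.
\end{lemma}

\begin{proof}
Such a string is determined by a list of $M$ strings of length $\ell$, by
$\lfloor j/\ell\rfloor$ indices into the list, and by fewer than $\ell$ final
bits.\qed
\end{proof}

\section{The Compression Rate of the Dimension}\label{rate}

In this section we prove Theorem~\ref{main}. Put $F=F_V(T)$ and
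$\lambda=2^h$, and let $n$ be large. By \eqref{kraft} and the hypothesis
$h>T$, the expansion \eqref{asym} holds.

\begin{proposition}\label{upper}
$H(\rest{h}{n}\mid\rest{\Omega_V}{m})=O(\log n)$, where
$m=\lceil Tn/h\rceil$.
\end{proposition}

\begin{proof}
We recover $\lambda$ from approximate counts by Hadamard's classical method
of Hankel determinants. The sequence $(u_j)$ in \eqref{asym} satisfies a
linear recurrence of minimal order $r=\sum_i(1+\deg p_i)\ge1$. Let
$U_j=(u_{j+k+l})_{0\le k,l<r}$. The matrix $U_0$ is invertible, since a
nonzero vector in its kernel would give a shorter recurrence. Also
$U_{j+1}=CU_j$, where $C$ is the companion matrix of the recurrence. All
eigenvalues of $C$ have modulus $1$. So $\abs{\det U_j}$ is a positive
constant, independent of $j$.

Fix an integer $B$ with $\kappa^B\le1/2$, and put $L=Bn+2r$. Suppose that we
are given $\rest{\Omega_V}{m}$, $n$ and $a=a_L(T)$. Enumerate $\Dom V$ until
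the sum of $2^{-\abs{p}}$ over the programs found exceeds
$0.(\rest{\Omega_V}{m})$. The programs not found have total weight less than
$2^{-m}$. Let $F'$ be the set of outputs $s=V(p)$ of the programs found for
which $1\le\abs{s}\le L$ and $\abs{p}\le a\abs{s}$.

By \eqref{farey}, $F'\subset F$, and no shortest program of a member of
$(F\setminus F')^{\le L}$ has been found. Hence
$w_T((F\setminus F')^{\le L})\le2^{-m}$. Since $h/T>1$, it follows that
\[
  w_h\bigl((F\setminus F')^{\le L}\bigr)\le(2^{-m})^{h/T}\le2^{-n}.
\]
Lemma~\ref{omit} and \eqref{asym} now give
$\abs{\lambda^{-j}N_{F'}(j)-u_j}\le n^{O(1)}2^{-n}$ for $Bn\le j\le L$.

For $j=Bn$ and $j=Bn+1$, compute the integer
$\Delta_j=\det(N_{F'}(j+k+l))_{0\le k,l<r}$. The entries of $U_j$ are bounded
by a polynomial in $n$, so
\[
  \bigl|\lambda^{-rj-r(r-1)}\Delta_j-\det U_j\bigr|\le n^{O(1)}2^{-n}.
\]
Therefore $r^{-1}\log\abs{\Delta_{Bn+1}/\Delta_{Bn}}$ is within
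$n^{O(1)}2^{-n}$ of $h$, and $O(\log n)$ further bits determine
$\rest{h}{n}$. The data $n$ and $a$ also take $O(\log n)$ bits.\qed
\end{proof}

The lower bound follows the plan of \cite{T10}, in which the digits of a real
produce an incompressible string. Here they produce a short list that
contains one.

\begin{proposition}\label{lower}
$H(\rest{h}{n})\ge Tn/h-O(\log n)$.
\end{proposition}

\begin{proof}
Put
\[
  \ell=\lfloor(n-3\log n)/h\rfloor,\qquad
  M=\lfloor\lambda^\ell/2\rfloor,\qquad L=\ell^2(M+2).
\]
Then $L=O(2^n/n)$. By Lemma~\ref{poor}, the number of strings of length $L$
with at most $M$ distinct factors of length $\ell$ is at most
$2^{\ell(M+1)}(\lambda^\ell/2)^{L/\ell}=2^{-\ell}\lambda^L$. So
Lemma~\ref{add} gives $G\subset\{0,1\}^\ell$ with
$N_{F\cup G}(L)\le\lambda^L/2$. Because $D_F$ is polynomially bounded,
$N_F(\ell)/M\le n^{O(1)}$ and $\ln(4D_F(L))=O(n)$. Thus $\#G\le n^{O(1)}$.

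Let $F'=F^{\le bn}$, where $b$ is an integer constant. By \eqref{kraft},
$w_h(F\setminus F')\le2^{-(h-T)bn}$. Since $LD_F(L)^2\le2^{O(n)}$, for large
enough $b$ Lemma~\ref{omit} gives $N_{F'}(L)-N_F(L)\le\lambda^L/8$. Then
$N_{F'\cup G}(L)\le5\lambda^L/8$, and by \eqref{inf},
\[
  h(F'\cup G)\le h-\frac1{2L}<h-2^{-n}<0.(\rest{h}{n}).
\]

Suppose that we are given $\rest{h}{n}$, $\ell$, $\#G$ and $a_{bn}(T)$.
Enumerate $F'$, and search for a subset $F''$ of it and a set
$G'\subset\{0,1\}^\ell$ such that $\#G'=\#G$ and
$h(F''\cup G')<0.(\rest{h}{n})$. The search halts, by the last display. We
cannot have $G'\subset F$, for then $h(F''\cup G')\ge h$. So some $s\in G'$
satisfies $H_V(s)\ge T\ell$. Its index in $G'$ and the auxiliary data take
$O(\log n)$ bits. Hence $T\ell\le H(\rest{h}{n})+O(\log n)$.\qed
\end{proof}

By Proposition~\ref{upper}, the pair $(\rest{h}{n},\rest{\Omega_V}{m})$ has
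complexity at most $m+O(\log n)$. By Proposition~\ref{lower}, its first
component has complexity at least $m-O(\log n)$. Hence
$H(\rest{h}{n})=m+O(\log n)$ and
$H(\rest{\Omega_V}{m}\mid\rest{h}{n})=O(\log n)$. This completes the proof of
Theorem~\ref{main}.

\section{Removal of the Logarithmic Term}\label{sharp}

We now prove Theorem~\ref{exact}. The forbidden set is
$F=\{s\mid H(s)+c<T\abs{s}\}$. This is $F_V(T)$ for the padded machine
$V(0^cp)=U(p)$. It is r.e., and $w_T(F)\le2^{-c}$. Fix $\beta\in(2^T,2)$.
Both sums in Theorem~\ref{BR} tend to $0$ as $c\to\infty$. So, for large $c$,
every $F'\subset F$ satisfies
\begin{equation}\label{uniform}
  h(F')\ge\log\beta>T\qquad\text{and}\qquad D_{F'}(L)\le2
  \quad\text{for all }L.
\end{equation}

\subsubsection*{Weak Chaitin randomness.}
Let $\lambda=2^h$, let $\ell$ be large, and put
$L=\lfloor\lambda^\ell/32\rfloor$. Suppose that a string of length $L$ has
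equal factors of length $\ell$ at given positions $i<j$. Then it is
determined by its parts before and after the second occurrence, even if the
two occurrences overlap. By \eqref{uniform}, at most $4\lambda^{L-\ell}$
such strings avoid $F$.

A string with fewer than $L/2$ distinct factors of length $\ell$ has at least
$L/4$ such pairs $(i,j)$. So the number of these strings that avoid $F$ is at
most
\[
  \frac{L^2}{2}\cdot4\lambda^{L-\ell}\cdot\frac4L\le\frac{\lambda^L}{4}.
\]
Lemma~\ref{add} with $M=L/2$ gives $G\subset\{0,1\}^\ell$ with
$h(F\cup G)\le h-1/L$. The size of $G$ is at most a constant $K$, independent
of $\ell$.

Given $\rest{h}{n}$, compute
$\ell=\lfloor n/(0.(\rest{h}{n})+2^{-n})\rfloor$. Then
$n/h-O(1)\le\ell\le n/h$, so $1/L>2^{-n}$ and
$h(F\cup G)<0.(\rest{h}{n})$. Search for a finite $F''\subset F$ and a set
$G'\subset\{0,1\}^\ell$ with $\#G'\le K$ and
$h(F''\cup G')<0.(\rest{h}{n})$. As before, the search halts and $G'$ has a
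member outside $F$. This member is determined by $\rest{h}{n}$ and $O(1)$
further bits. Hence $H(\rest{h}{n})\ge T\ell-O(1)\ge Tn/h-O(1)$.

\subsubsection*{Strict compressibility.}
Tadaki \cite{T11} showed that a left-computable real is strictly
$t$-compressible if the $t$-th powers of the increments of a computable
increasing approximation are summable, where $t<1$ is computable. We need a
variant in which the exponent is not computable and moves with the
approximation.

Enumerate $F$ without repetition as $f_1,f_2,\dotsc$. Put
$h_k=h(\{f_1,\dots,f_k\})$, $h_0=1$ and $\delta_k=h_{k-1}-h_k$. The $h_k$
decrease to $h$. Apply Lemma~\ref{omit} to the sets at stages $k-1$ and $k$,
with $L=\lfloor2^{h_k\abs{f_k}}/4\rfloor$. If $L\ge1$, then \eqref{uniform}
and \eqref{inf} give $\delta_k\le2/L$. Since also $\delta_k\le1$, in every
case $\delta_k=O(2^{-h_k\abs{f_k}})$. In particular $\delta_k\abs{f_k}=O(1)$,
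and so $\delta_k=O(2^{-h_{k-1}\abs{f_k}})$. With $\tau_k=T/h_{k-1}$ we obtain
\begin{equation}\label{conv}
  \sum_k\delta_k^{\tau_k}=O(w_T(F))<\infty,
  \qquad T\le\tau_k\le T/h<1 .
\end{equation}

For a string $\sigma$, let
$I_\sigma=[0.\sigma,\,0.\sigma+2^{-\abs{\sigma}})$. Let $W$ be the set of
$\sigma$ such that $0.\sigma>0$ and $I_\sigma$ contains some $h_k$. Each
$2^{h_k}$ is the spectral radius of an integer matrix computable from $k$.
So $h_k$ can be compared effectively with rationals, and $W$ is r.e. Also
$\rest{h}{n}\in W$ for large $n$. We claim that
$\psi(\sigma)=2^{-T\abs{\sigma}/0.\sigma}$ is summable on $W$.

The strings $\rest{h}{n}$ contribute at most $\sum_n2^{-Tn}$. Every other
$\sigma\in W$ has $I_\sigma\subset[h,1]$. Divide $\psi(\sigma)$ among the
intervals $J_k=[h_k,h_{k-1}]$ in proportion to the length of
$I_\sigma\cap J_k$. Suppose that $J_k$ receives a positive share from a
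string $\sigma$ of length $n$. Then $I_\sigma$ contains an endpoint of $J_k$,
since no $h_i$ is interior to $J_k$. So there are at most two such $\sigma$,
and each has $\psi(\sigma)\le2^{-\tau_kn}$. The total received by $J_k$ is
therefore at most
\[
  \sum_n2\min(1,2^n\delta_k)\,2^{-\tau_kn}=O(\delta_k^{\tau_k}).
\]
The constant is uniform in $k$, because $\tau_k$ stays away from $0$ and $1$.
The claim follows from \eqref{conv}. Consequently
\[
  H(\rest{h}{n})\le\frac{Tn}{0.(\rest{h}{n})}+O(1)=\frac Th\,n+O(1),
\]
and Theorem~\ref{exact} is proved.

\section{The Dichotomy at the Threshold}\label{threshold}

When $h=T$, Theorem~\ref{mero} does not apply. We replace it by a finite-size
statement. If the entropy does not exceed $T$, then the forbidden strings of
length at most $q$ can be completed to an unavoidable set by a sparse set of
strings of length $O(q^2)$. The proof combines an extremal cover with a
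potential function of the kind used by Miller \cite{M12}.

\begin{theorem}\label{finite}
Let $T>0$, and suppose that $w_T(F)\le1$ and $h(F)\le T$. Let $q$ be
sufficiently large, and put $L=4q^2$ and $\delta=(3\log q)/q$. Then there is
a set $S$ of strings with lengths in $(q,L]$ such that $F^{\le q}\cup S$ is
unavoidable and $w_{T+2\delta}(S)\le1$.
\end{theorem}

\begin{proof}
Define
\[
  g(s)=\sum_{b:\ sb\in F}2^{-T\abs{b}},\qquad
  Q=\{\,s\mid q<\abs{s}\le L\ \ \&\ \ g(s)\ge1/(8L)\,\},
\]
where $b$ may be empty. The set $Q$ contains every member of $F$ with length
in $(q,L]$. For each $j$ we have
$\sum_{\abs{s}=j}2^{-Tj}g(s)\le w_T(F)\le1$. Hence $w_T(Q)\le8L^2$, and
$w_{T+2\delta}(Q)\le8L^2q^{-6}\le1/2$.

\textit{An extremal cover.}
For a set $A$ of strings with lengths in $(q,L]$, put $A^+=A^{>q^2}$ and
$A^-=A^{\le q^2}$. Let $Y(A)$ be the set of sequences that avoid
$F^{\le q}\cup Q\cup A^+$. Call $A$ a \textit{cover} if every member of
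$Y(A)$ has a prefix in $A$. Such a prefix necessarily lies in $A^-$.

Put $\theta=T+\delta$. The set $\{0,1\}^{q+1}$ is a cover, and there are
finitely many covers. Fix a cover $A$ that minimizes $w_\theta(A)$. Then
$w_\theta(A)\le2^{q+1}$, so
$w_{T+2\delta}(A^+)\le2^{q+1-\delta q^2}\le1/2$. We take $S=Q\cup A^+$. It
remains to show that $Y=Y(A)$ is empty. Suppose that it is not. Note that $Y$
is closed under deleting initial bits, and that its members avoid
$F^{\le L}$.

For $u\in A^-$, let $B_u$ be the set of strings $y$ such that $uy$ has length
$L$ and is a prefix of a member of $Y$. We claim that there is a probability
measure $\mu_u$ on $B_u$ with
\begin{equation}\label{flow}
  \mu_u\{\,y\mid b\text{ is a prefix of }y\,\}\le2^{-\theta\abs{b}}
  \qquad\text{for every string }b.
\end{equation}
Indeed, let $C$ be a set of strings of length at most $L-\abs{u}$ that
contains a prefix of each member of $B_u$. Put
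$A_1=(A\setminus\{u\})\cup uC$. Then $A_1^+\supset A^+$, so
$Y(A_1)\subset Y$, and $A_1$ is a cover. Minimality gives $w_\theta(C)\ge1$.
Now give each vertex $b$ of the tree of prefixes of $B_u$ the capacity
$2^{-\theta\abs{b}}$. Every vertex cut has capacity at least $1$. By the
max-flow min-cut theorem, there is a unit flow from the root to the leaves.
This flow is $\mu_u$.

\textit{Good strings.}
Let $\Phi(x)$ be the sum of $g(s)$ over the suffixes $s$ of $x$ with
$\abs{s}>q$. Call $x$ \textit{good} if it avoids $F$, has a suffix in $A^-$,
and satisfies $\Phi(x)\le1/4$. If $x$ is a prefix of a member of $Y$ and
$\abs{x}\le L$, then $x$ avoids $F\cup Q$, and so $\Phi(x)\le1/8$. In
particular, good strings exist.

Let $x$ be good, with suffix $u\in A^-$. Draw $y$ according to $\mu_u$. The
last $q^2$ bits of $uy$ are a prefix of a member of $Y$, so they begin with a
member of $A^-$. Take the shortest such member, and let $ub$ be the prefix of
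$uy$ that ends with this occurrence of it. Then $L/2<\abs{b}\le L$, and $xb$
has a suffix in $A^-$. We show that $xb$ is good with probability at least
$1/2$. In the sums below, $s$ ranges over the suffixes of $x$ longer than
$u$.

Both $x$ and $ub$ avoid $F$. So any occurrence of a member of $F$ in $xb$ has
the form $sb'$, with $b'$ a prefix of $y$. By \eqref{flow}, the probability
that there is one is at most $\sum_sg(s)\le1/4$.

Next, $\Phi(xb)=\Phi(ub)+\sum_sg(sb)\le1/8+\sum_sg(sb)$. By \eqref{flow},
each possible value of $b$ has probability at most
$2^{-\delta L/2}2^{-T\abs{b}}$. A given string has at most $L$ prefixes that
are possible values of $b$. Hence
\[
  \mathbb{E}\sum_sg(sb)\le L\,2^{-\delta L/2}\sum_sg(s)\le\frac1{32}.
\]
By Markov's inequality, $\Phi(xb)>1/4$ has probability at most $1/4$. So $xb$
is good with probability at least $1/2$.

\textit{The entropy is too large.}
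For some $j\in(L/2,L]$, the event that $xb$ is good and $\abs{b}=j$ has
probability at least $1/(2L)$. Put $t=T+\delta/2$. By \eqref{flow}, $x$ has
at least $2^{\theta j}/(2L)\ge2^{tj}$ good extensions by $j$ bits.

It follows that every good string has at least $2^{t(n-L)}$ extensions by $n$
bits that avoid $F$. For $n\le L$ this holds because good strings can be
extended indefinitely. For $n>L$ it follows by induction from the case $n-j$.
Thus $h(F)\ge t>T$, a contradiction.\qed
\end{proof}

\begin{theorem}\label{critical}
Let $V$ be optimal and $T>0$. If $h_V(T)=T$, then $T$ has lower compression
rate at least $1/2$.
\end{theorem}

\begin{proof}
Put $F=F_V(T)$, and fix a rational $\eta\in(0,1)$. Let $q$ be large, and put
$a=a_q(T)$, so that $0<T-a\le1/q$. We first construct a finite set $G$ such
that
\begin{equation}\label{cheap}
  F^{\le q}\cup G\text{ is unavoidable}
  \qquad\text{and}\qquad w_a(G)<q^{-1+\eta}.
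\end{equation}

Take $S$, $L$ and $\delta$ from Theorem~\ref{finite}. We may delete from $S$
the strings that do not avoid $F^{\le q}$. Put
$\ell=\lceil(4/T)\log L\rceil$. Then $\ell=O(\log q)$, so $\ell\le q$. Form a
random set $R$ by including each string of length $\ell$ that avoids $F$
independently, with probability $3\delta\ell^2<1$. Let $G$ consist of $R$ and
the members of $S$ that avoid $R$. Then $F^{\le q}\cup G$ is unavoidable. We
bound three contributions to $w_a(G)$.

First, since $h(F)=T$ and $\ell=O(\log q)$,
\[
  \mathbb{E}\,w_a(R)=3\delta\ell^2N_F(\ell)2^{-a\ell}=q^{-1+o(1)}.
\]

Second, call $s\in S$ \textit{poor} if it has at most $\abs{s}/\ell^2$
distinct factors of length $\ell$. By Lemma~\ref{poor}, the logarithm of the
number of poor strings of length $j\in(q,L]$ is at most
$j/\ell+\ell+(j\log L)/\ell\le Tj/2$. So the poor strings have total weight at
most $\sum_{j>q}2^{-(a-T/2)j}\le1/q$.

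Third, let $s\in S$ not be poor. All its factors of length $\ell$ avoid $F$.
So $s$ avoids $R$ with probability at most $e^{-3\delta\abs{s}}$. The expected
contribution of these strings is at most
\[
  w_{a+3\delta}(S)\le2^{-(\delta-1/q)q}\,w_{T+2\delta}(S)\le2q^{-3}.
\]
Hence some outcome of $R$ gives \eqref{cheap}.

We now search for such a set; a search for finite unavoidable sets is also
used in \cite[Section 1]{RU06}. By \eqref{farey}, property \eqref{cheap} of a
finite set $G$ is r.e., uniformly in $(a,q)$. Let $G$ be the first set found.
The numbers $q^{1-\eta}2^{-a\abs{s}}$ with $s\in G$ sum to less than $1$, and
they are computable from $(a,q)$. So every $s\in G$ satisfies
\[
  H_V(s)\le H(a,q)+a\abs{s}-(1-\eta)\log q+O(1).
\]
Since $F$ is avoidable, some $s\in G$ is not in $F$. For this string
$H_V(s)\ge T\abs{s}\ge a\abs{s}$. Therefore
$H(a,q)\ge(1-\eta)\log q-O(1)$.

Finally, take $q=\lfloor2^{n/2}\rfloor$. Distinct fractions with denominators
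at most $q$ differ by at least $2^{-n}$. So at most one of them lies in
$[0.(\rest{T}{n}),\,0.(\rest{T}{n})+2^{-n})$, and $(a,q)$ is computable from
$\rest{T}{n}$ and one further bit. Thus
$H(\rest{T}{n})\ge(1-\eta)n/2-O(1)$. As $\eta$ is arbitrary, the theorem
follows.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{dich}]
Put $T=T_V$. By Proposition~\ref{basic}, $h_V(T)\ge T$. In the case of
equality, Theorem~\ref{critical} gives (ii).

Suppose that $h_V(T)>T$ and that $T$ is irrational. Choose $t$ with
$T<t<h_V(T)$. Apply Theorem~\ref{mero}(ii) with exponent $t$ to $F=F_V(T)$ and
$E=F_V(t)$. It gives $q$ such that $F\cup E^{>q}$ is avoidable. Since $T$ is
irrational, there is $T'\in(T,t)$ such that $[T,T']$ contains no fraction
with denominator at most $q$. Then $F_V(T')\subset F\cup E^{>q}$, and so
$X_V(T')\ne\emptyset$. This contradicts $T'>T_V$. Hence $h_V(T)>T$ implies
(i).\qed
\end{proof}

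\section{The Range of $\Theta_V$}\label{range}

The halting probabilities of optimal machines are exactly the left-computable
random reals in $(0,1)$ \cite{CHKW01,KS01}. Tadaki \cite{T10} proved that
every $\Theta_V$ is such a real, and asked whether every $\Omega_W$ equals
some $\Theta_V$. The answer is negative, and the only obstruction is size.

\begin{theorem}
Let $W$ be an optimal prefix-free machine. There is an optimal prefix-free
machine $V$ with $\Theta_V=\Omega_W$ if and only if $\Omega_W<1/2$.
\end{theorem}

\begin{proof}
If $H_V(s)<\abs{s}$, then $2^{-\abs{s}}\le2^{-H_V(s)}/2$. Hence
$\Theta_V\le\Omega_V/2<1/2$.

Conversely, let $\alpha=\Omega_W<1/2$. By the theorem of Ku\v{c}era and
Slaman \cite{KS01}, $\alpha-2^{-d}\Omega_U$ is left-computable for all large
$d$ (see also \cite{DH10}). Fix such a $d$ for which this real is positive and
$2\alpha+2^{-d}\le1$. Write $\alpha-2^{-d}\Omega_U=\sum_kb_k$, where $(b_k)$
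is a computable sequence of nonnegative dyadic rationals. Enumerate $\Dom U$
without repetition as $p_1,p_2,\dotsc$.

We enumerate a set $A$ so that $w_1(A)$ grows by exactly
$b_k+2^{-d-\abs{p_k}}$ at step $k$. First add $s=U(p_k)$, provided that
$\abs{p_k}+d<\abs{s}$ and $s$ is not yet in $A$. The amount still to be added
is a dyadic rational in $[0,1)$. Supply it with strings of one sufficiently
large length not used before. In the end $w_1(A)=\alpha$, and $A$ contains
every $s$ with $H(s)+d<\abs{s}$.

The requests $(\abs{s}-1,s)$ for $s\in A$ and $(\abs{p}+d,U(p))$ for
$p\in\Dom U$ have total weight at most $2\alpha+2^{-d}\le1$. Let $V$ be the
machine given by the Kraft--Chaitin theorem. It is optimal, and
$H_V(s)<\abs{s}$ holds exactly for $s\in A$. So $\Theta_V=\alpha$.\qed
\end{proof}

\end{document}
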